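\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Tol}{\mathrm{Tol}}
\allowdisplaybreaks

\title{\bf Minimax Rates for Debiased Ill-Posed Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structural functions in instrumental variable models and bridge functions in proximal causal inference solve conditional moment restrictions. They are often estimated with the help of a preliminary estimate of a conditional expectation operator. Ghassami, Robins and Rotnitzky (2025) used an influence function to make the error $\eps$ of that estimate enter through $\eps^2$, but their bound on the $L^2$ error raises $\eps^2$ to a power of at most $3/5$. We determine the optimal rate in their setting, jointly in $\eps$ and in the complexity $\delta$ of the function class, for every source exponent $\beta>0$. The $L^2$ rate is the sum of $\delta^{\beta/(\beta+1)}$, $\eps^{\min\{\beta,2\}}$, and an interaction term that is present only for $\beta>1$. We also determine the optimal projected error. For $\beta\ge3$ it is $\delta+\eps^3$, so the operator error enters at third order. Our estimator debiases the Tikhonov normal equation and thresholds the heavy-tailed part of the correction. It needs no estimate of the right-hand side of the equation, and it selects its hyper-parameters without knowledge of $\beta$ or $\eps$ and without loss of rate. Matching lower bounds hold in the worst case over function classes. As an application, we weaken the rate conditions for root-$n$ inference on linear functionals.
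\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that we observe $n$ independent copies of a random vector $V$ and wish to recover a function $h$ from the restriction
\begin{equation}
\label{eq:cmr}
\E[g_1(V)h(V_h)-g_0(V)\mid V_q]=0.
\end{equation}
Here $g_0$ and $g_1$ are known, and $V_h$ and $V_q$ are subvectors of $V$ that may overlap. Following \citet{grr}, we call this problem \emph{ill-posed regression}. The nonparametric instrumental variable (NPIV) model $\E[h(W)-Y\mid Z]=0$ is the best known example \citep{newey,darolles}. The outcome and treatment bridge functions of proximal causal inference are two more \citep{miao,cui}.

Write $(Th)(V_q)=\E[g_1(V)h(V_h)\mid V_q]$ and $r_0(V_q)=\E[g_0(V)\mid V_q]$, and let $h_0$ be the solution of $Th=r_0$ with least norm. An estimate $\hat h$ is judged by its \emph{source error} $\|\hat h-h_0\|_2$ and its \emph{projected error} $\|T(\hat h-h_0)\|_2$. Two-stage methods first learn an operator $\hat T$, whose error we denote by $\eps=\|\hat T-T\|$, and then search a function class $\Hc$ with critical radius $\delta_n$. Under a source condition with exponent $\beta$, the iterated plug-in estimator of \citet{li} has source error of order at most $(\delta_n+\eps)^{\beta/(\beta+2)}$. Since an operator is hard to learn, $\eps$ can be much larger than $\delta_n$. \citet{grr} therefore corrected the loss by its influence function, using an additional estimate $\hat r$ of $r_0$. Their main result (Theorem 4 there) states that the resulting estimator, suitably tuned, satisfies
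\begin{equation}
\label{eq:grr}
\|\hat h-h_0\|_2\lesssim D_n^{\frac{\min\{\beta,3\}}{\min\{\beta,3\}+2}},\qquad
\|T(\hat h-h_0)\|_2\lesssim D_n^{\frac{\min\{\beta,3\}+1}{\min\{\beta,3\}+2}},
\end{equation}
where $D_n=\delta_n+\eps^2+\eps\|\hat r-r_0\|_2$. The tuning depends on $\beta$ and on the nuisance errors. Their bound for cross-validation can be slower than \eqref{eq:grr}, and they ask whether this loss can be avoided.

A parallel line of work replaces $\hat T$ by a class of test functions that is assumed to contain $T(h-h_0)$ for every $h\in\Hc$ \citep{dikkala,bennett}. The critical radius must then cover that class as well. \citet{bennett} obtain the exponent $\beta/(\beta+1)$ for $\beta\le1$, and a smaller one for $\beta>1$ unless a sup-norm condition is added. Recently, \citet{tan} showed that a discrepancy principle recovers known-$\beta$ rates for both the plug-in and the adversarial estimator, when bounds on the statistical errors are supplied. Minimax rates are known under smoothness and link conditions \citep{chen}, and for an operator observed in white noise \citep{hoffmann}. These results do not say how much accuracy must be lost when all that is known about $T$ in advance is that it lies within $\eps$ of $\hat T$.

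This paper answers that question. Define
\begin{equation}
\label{eq:rate}
R_\beta(\delta,\eps):=\delta^{\frac{\beta}{\beta+1}}+\eps^{\min\{\beta,2\}}
+\mathbf 1\{\beta>1\}\,\delta^{\frac{\beta-1}{\beta+1}}\min\big\{\eps,\delta^{\frac{2}{\beta+3}}\big\}^{\frac{2}{\beta+1}} .
\end{equation}
Our first main result (Theorem \ref{thm:main}) gives an estimator with
\begin{equation}
\label{eq:new}
\|\hat h-h_0\|_2\lesssim R_\beta(\delta,\eps),\qquad
\|T(\hat h-h_0)\|_2\lesssim\delta+\eps R_\beta(\delta,\eps).
\end{equation}
Here $\delta$ is an entropy radius of $\Hc$. It is of order at most $\delta_n\sqrt{\log n}$ for every class, and the logarithm is absent under the usual entropy bounds. The estimator uses neither $\hat r$ nor the values of $\beta$ and $\eps$. The bounds \eqref{eq:new} improve both exponents in \eqref{eq:grr} for every $\beta>0$; Table \ref{tab:rates} shows two cases. Our second main result (Theorem \ref{thm:lower}) is that neither bound in \eqref{eq:new} can be improved by more than a constant factor, whatever the relative size of $\delta$ and $\eps$.

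\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
 & Error & Bound \eqref{eq:grr} with $\hat r=r_0$ & Minimax rate \eqref{eq:new}\\
\midrule
$\beta=1$ & source & $\delta^{1/3}+\eps^{2/3}$ & $\delta^{1/2}+\eps$\\
 & projected & $\delta^{2/3}+\eps^{4/3}$ & $\delta+\eps^{2}$\\
$\beta=3$ & source & $\delta^{3/5}+\eps^{6/5}$ & $\delta^{3/4}+(\delta\eps)^{1/2}+\eps^{2}$\\
 & projected & $\delta^{4/5}+\eps^{8/5}$ & $\delta+\eps^{3}$\\
\bottomrule
\end{tabular}
\caption{Root mean squared errors when $\delta$ and $\delta_n$ have the same order.}
\label{tab:rates}
\end{table}

The upper bound rests on two changes to the debiasing of \citet{grr}. We apply the correction to the Tikhonov normal equation, written so that the bias is multiplied by the regularization residual, which is small. We also threshold the part of the correction that comes from large values of the projected residual. The other tools are classical: inversion of moment tests \citep{anderson}, extrapolation of Tikhonov solutions \citep{hamarik}, and the selection rule of \citet{lepski}. The lower bound adopts the black-box viewpoint of \citet{bkw}, and hides a perturbation by mixing over random signs as in \citet{robins}.

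Section \ref{sec:eq} sets up the integral equation. Section \ref{sec:est} constructs the estimator and presents its rate, the choice of its hyper-parameters, and the lower bound. Section \ref{sec:func} treats linear functionals, and Section \ref{sec:conc} concludes. All proofs are in the appendices.

\section{The Integral Equation}
\label{sec:eq}

Let $P_0$ be the law of $V$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(P_0)$, $\E_n$ for the sample mean, and $\|f\|_n^2=\E_n[f^2]$. The operator $T$ maps $L^2(P_{0,V_h})$ to $L^2(P_{0,V_q})$. We put $A=T^*T$ and use $\|\cdot\|$ for the operator norm.

\begin{assumption}
\label{a:exists}
The equation $Th=r_0$ has a solution.
\end{assumption}

The solution need not be unique, and $T$ need not be compact. Our target $h_0$ is the solution of least $L^2$ norm.

\begin{assumption}[$\beta$-source condition]
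\label{a:source}
$h_0=A^{\beta/2}w_0$ for some $\beta>0$ and some $w_0$ with $\|w_0\|_2\le B$.
\end{assumption}

For $\lambda>0$ and $t\ge1$, the $t$-th population Tikhonov iterate is $h^*_{\lambda,t}=h_0-\lambda^t(A+\lambda)^{-t}h_0$. We work with the residual of the first iterate,
\[
u^*_\lambda:=h_0-h^*_{\lambda,1}=\lambda(A+\lambda)^{-1}h_0 ,
\]
which is characterized by the normal equation
\begin{equation}
\label{eq:normal}
\langle Tu^*_\lambda,Tf\rangle=\lambda\langle h_0-u^*_\lambda,f\rangle\qquad\text{for all }f .
\end{equation}
With $\gamma:=\min\{\beta,2\}$, this residual has norm of order at most $\lambda^{\gamma/2}$. To benefit from $\beta>2$ we combine several residuals, as in \citet{hamarik}. Fix an integer $m\ge1$ and let $c_k=(-1)^{k-1}\binom mk$, so that $\sum_{k=1}^mc_k=1$. Then $\sum_kc_ku^*_{k\lambda}$ has norm of order at most $\lambda^{\beta/2}$ for all $\beta\le2m$; see Lemma \ref{lem:reg}.

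Throughout, $C$ denotes a constant that depends only on $m$ and may change between occurrences. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $(m,\beta,B)$.

\section{Debiased Estimation from the Normal Equation}
\label{sec:est}

We are given a class $\Hc$ and an operator $\hat T$. If $\hat T$ is random, it is independent of the sample and we condition on it.

\begin{assumption}
\label{a:bdd}
$(i)$ $h_0\in\Hc$. $(ii)$ The functions $g_0$, $g_1$ and all members of $\Hc$ take values in $[-1,1]$.
\end{assumption}

\begin{assumption}
\label{a:path}
$h^*_{\lambda,1}\in\Hc$ for every $\lambda>0$.
\end{assumption}

Theorem 4 of \citet{grr} is stated for every $\lambda>0$ and requires $h^*_{\lambda,1},h^*_{\lambda,2}\in\Hc$ at the value of $\lambda$ in use. Assumption \ref{a:path} involves only the first iterate, but imposes it at all $\lambda$. Those authors state boundedness in $L^2$, while the concentration inequality they use (their Lemma 2) needs a uniform bound as in Assumption \ref{a:bdd}. Taking this bound to be one is a matter of scaling, and it gives $\|T\|\le1$. We assume nothing about $\hat T$ beyond its distance $\eps$ from $T$.

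We measure the size of $\Hc$ through a net. Let $n\ge2$ and fix $\zeta\in(0,1/2]$.

\begin{assumption}
\label{a:net}
We have a number $\delta$ and a finite set $\Nc\subseteq\Hc$, independent of the sample, such that every member of $\Hc$ is within $L^2(P_0)$ distance $\delta$ of $\Nc$, and $\log(n|\Nc|/\zeta)\le n\delta^2$.
\end{assumption}

A bound on the critical radius is enough to produce such a net. Recall that $\delta_n>0$ bounds the critical radius of $star(\Hc-\Hc)=\{a(h-h'):a\in[0,1],\ h,h'\in\Hc\}$ if $\mathfrak R(\delta_n)\le\delta_n^2$, where
\[
\mathfrak R(x)=\E\sup\Big\{\Big|\frac1n\sum_{i=1}^n\xi_if(V_{h,i})\Big|:f\in star(\Hc-\Hc),\ \|f\|_2\le x\Big\}
\]
and the $\xi_i$ are independent uniform signs. Let $N(x)$ be the least number of $L^2(P_0)$ balls of radius $x$ that cover $\Hc$.

\begin{proposition}
\label{prop:net}
Suppose Assumption \ref{a:bdd}$(ii)$ holds, $\delta_n$ bounds the critical radius of $star(\Hc-\Hc)$, and $n\delta_n^2\ge\log(2/\zeta)$. Let $\Nc$ be a maximal $K\delta_n$-separated subset of $\Hc$ in the empirical norm of an auxiliary sample of size $n$, where $K$ is a large absolute constant. With probability at least $1-\zeta$, Assumption \ref{a:net} holds with $\delta=C\delta_n\sqrt{\log n}$. If also $\log(nN(\delta_n))\le n\delta_n^2$, it holds with $\delta=C\delta_n$.
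\end{proposition}

From now on we take $\delta\le1$ and $\eps\le1$, since our bounds on the source and projected errors are trivial otherwise. Define the finite sets
\begin{gather*}
\Lambda=\{1,\tfrac12,\tfrac14,\dots\}\cap[\delta^2,1],\qquad
\Uc=\{a(h-h'):a\in\Lambda,\ h,h'\in\Nc\},\\
\Fc=\{h-h'+u-u':h,h'\in\Nc,\ u,u'\in\Uc\}.
\end{gather*}
The set $\Uc$ holds candidate residuals and $\Fc$ holds test directions. Note that $\Nc-\Nc\subseteq\Uc\subseteq\Fc$. Let $[x]_\tau$ be the point of $[-\tau,\tau]$ nearest to $x$, and put $\bar Tf=[\hat Tf]_6$. Every $f\in\Fc$ has $|Tf|\le6$, so
\begin{equation}
\label{eq:Tbar}
\|\bar Tf-Tf\|_2\le\eps\|f\|_2\qquad(f\in\Fc).
\end{equation}
The estimator involves constants $K_1,\dots,K_4$. They depend only on $m$ and are fixed, in this order, in Appendix \ref{app:proofs}.

We first discard the functions that visibly violate \eqref{eq:cmr}. Using the functions $\bar Tf$ as instruments, we keep
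\[
\Cc=\Big\{h\in\Nc:\ \big|\E_n[(g_1h-g_0)\bar Tf]\big|\le K_1\delta(\|\bar Tf\|_n+\delta)\ \text{ for all }f\in\Fc\Big\}.
\]
These moments have mean zero at $h_0$ however poor $\hat T$ is.

To choose within $\Cc$ we use \eqref{eq:normal}, and so we must estimate $\langle Tu,Tf\rangle$. The influence function correction for this bilinear form leads to the sample mean of $g_1u\,\bar Tf+\bar Tu\,(g_1f-\bar Tf)$. The second summand can have a large variance, because $\bar Tu$ and $f$ may be large on the same rare event. We therefore split the expression at a level $\tau>0$ into
\[
\phi_1=g_1u\,\bar Tf+[\bar Tu]_\tau\,(g_1f-\bar Tf),\qquad
\phi_2=\big(\bar Tu-[\bar Tu]_\tau\big)(g_1f-\bar Tf),
\]
and we soft-threshold the mean of the second part:
\[
\hat b_\tau(u,f)=\E_n[\phi_1]+\E_n[\phi_2]-\big[\E_n[\phi_2]\big]_{K_2\delta(\|\phi_2\|_n+\delta)} .
\]
Let $\omega_\tau(u)=\|Tu-[Tu]_\tau\|_2$. This is the $L^2$ distance from $Tu$ to the functions bounded by $\tau$.

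\begin{proposition}[Bias and error structure]
\label{prop:bias}
Suppose Assumptions \ref{a:bdd}$(ii)$ and \ref{a:net} hold. For $u\in\Uc$ and $f\in\Fc$,
\[
\langle Tu,Tf\rangle-\E[\phi_1+\phi_2]=\langle Tu-\bar Tu,\,Tf-\bar Tf\rangle .
\]
With probability at least $1-\zeta$, for all such $u,f$ and all $\tau\in\{\lambda\rho/\delta:\lambda,\rho\in\Lambda\}$, we have $|\hat b_\tau(u,f)-\langle Tu,Tf\rangle|\le C\,\Err_\tau(u,f)$, where
\[
\Err_\tau(u,f)=\eps^2\|u\|_2\|f\|_2+\delta\big(\|\bar Tf\|_2+\tau\|f\|_2+\delta\big)+\omega_\tau(u)\min\{\eps\|f\|_2,\delta\}.
\]
\end{proposition}

The first term explains the gain in $\eps$. An error in \eqref{eq:normal} is divided by $\lambda$ when the equation is solved. Here the bias carries the factor $\|u^*_\lambda\|_2\lesssim\lambda^{\gamma/2}$, which offsets that division completely when $\beta\ge2$. The minimum in the last term is the effect of thresholding: the tail of $Tu$ costs the smaller of its bias and its noise.

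Finally, take a target radius $\rho\in\Sc:=\Lambda\cap[\delta,1]$ and a regularization level $\lambda\in\Lambda_\rho:=\Lambda\cap[\delta^2/\rho^2,1]$, and set $\tau=\lambda\rho/\delta$. Let $\Cc_{\rho,\lambda}$ be the set of $h\in\Cc$ for which there are $u_1,\dots,u_m\in\Uc$ such that
\begin{equation}
\label{eq:test1}
\big|\hat b_\tau(u_k,f)-k\lambda\E_n[(h-u_k)f]\big|\le K_3\big\{\lambda\rho(\|f\|_n+\rho)+\delta\|\bar Tf\|_n\big\}
\end{equation}
for all $k\le m$ and $f\in\Fc$, and
\begin{equation}
\label{eq:test2}
\Big\|\sum_{k=1}^mc_ku_k\Big\|_n\le K_3\rho .
\end{equation}
Condition \eqref{eq:test1} asks that $u_k$ behave like the Tikhonov residual of $h$ at level $k\lambda$. Condition \eqref{eq:test2} asks that the extrapolated residual be small, as it is for $h_0$.

\subsection{Convergence Rate}

We begin with what the moment tests achieve on their own. Assumption \ref{a:path} is not needed for this.

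\begin{theorem}
\label{thm:proj}
Suppose Assumptions \ref{a:exists}, \ref{a:bdd} and \ref{a:net} hold. With probability at least $1-\zeta$, the set $\Cc$ is nonempty and every $h\in\Cc$ satisfies
\begin{equation}
\label{eq:proj}
\|T(h-h_0)\|_2\le C\big(\delta+\eps\|h-h_0\|_2\big).
\end{equation}
If Assumption \ref{a:source} also holds, then on the same event a minimizer $\tilde h$ of $\|h\|_n$ over $\Cc$ satisfies $\|\tilde h-h_0\|_2\lesssim R_{\min\{\beta,1\}}(\delta,\eps)$.
\end{theorem}

This already gives \eqref{eq:new} for $\beta\le1$. The sets $\Cc_{\rho,\lambda}$ give it for all $\beta\le 2m$.

\begin{theorem}
\label{thm:oracle}
Suppose Assumptions \ref{a:exists}--\ref{a:net} hold with $\beta\le2m$. There are constants $L=L(m)\ge1$ and $C_0=C_0(m,\beta,B)\ge L$ such that, with probability at least $1-\zeta$, the following holds for every $\rho\in\Sc$ with $\rho\ge C_0R_\beta(\delta,\eps)$. Let $\lambda_\rho$ be the smallest element of $\Lambda_\rho$ that is at least $L\eps^2$. Then:
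\begin{enumerate}
\item[(i)] the sets $\Cc_{\rho,\lambda}$ with $\lambda\in\Lambda_\rho$ and $\lambda\le\lambda_\rho$ have a common element;
\item[(ii)] every $h\in\Cc_{\rho,\lambda_\rho}$ satisfies $\|h-h_0\|_2\le C\rho$ and $\|T(h-h_0)\|_2\le C(\delta+\eps\rho)$.
\end{enumerate}
In particular, for the smallest such $\rho$, every element of $\Cc_{\rho,\lambda_\rho}$ satisfies \eqref{eq:new}.
\end{theorem}

\begin{remark}
To compare with \eqref{eq:grr}, put $D=\delta+\eps^2$. Bounding each term of \eqref{eq:rate} gives
\[
R_\beta(\delta,\eps)\lesssim D^{\frac{\beta}{\max\{2,\beta+1\}}},\qquad
\delta+\eps R_\beta(\delta,\eps)\lesssim D^{\min\{1,\frac{\beta+1}{2}\}} .
\]
For every $\beta>0$ these exponents are strictly larger than $\beta/(\beta+2)$ and $(\beta+1)/(\beta+2)$. The gain is thus polynomial, and it would remain if further Tikhonov iterations were used to remove the cap $\min\{\beta,3\}$ from \eqref{eq:grr}. Theorems 3 and 5 of \citet{grr} give alternative bounds in terms of the critical radii of other classes. Their projected error is of first order in both $\eps$ and $\|\hat r-r_0\|_2$.
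\end{remark}

\begin{remark}
By Young's inequality, $\eps\delta^{\beta/(\beta+1)}\le\delta+\eps^{\beta+1}$, and $\eps$ times the last term of \eqref{eq:rate} is at most $\delta+\eps^{(\beta+3)/2}$. The projected rate is therefore $\delta+\eps^{\beta+1}$ for $\beta\le1$ and $\delta+\eps^3$ for $\beta\ge3$. The source rate equals the known-operator rate $\delta^{\beta/(\beta+1)}$ as soon as $\eps^{\min\{\beta+1,2\}}\le\delta$.
\end{remark}

\subsection{Hyper-Parameter Selection}

The pair $(\rho,\lambda_\rho)$ in Theorem \ref{thm:oracle} depends on $\beta$, $B$ and $\eps$. Part $(i)$ of that theorem lets us remove this dependence in two stages. For each $\rho\in\Sc$, list $\Lambda_\rho$ as $\lambda^{(1)}<\lambda^{(2)}<\cdots$, and let $\hat h_\rho$ be any element of the last nonempty set in the chain
\[
\Cc\ \supseteq\ \Cc_{\rho,\lambda^{(1)}}\ \supseteq\ \Cc_{\rho,\lambda^{(1)}}\cap\Cc_{\rho,\lambda^{(2)}}\ \supseteq\ \cdots .
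\]
If $\Cc$ is empty, take any element of $\Nc$. Then choose the radius by Lepski's rule:
\begin{equation}
\label{eq:est}
\hat\rho=\min\big\{\rho\in\Sc:\ \|\hat h_\rho-\hat h_{\rho'}\|_n\le K_4\rho'\text{ for all }\rho'\in\Sc,\ \rho'\ge\rho\big\},\qquad \hat h=\hat h_{\hat\rho}.
\end{equation}
Besides the sample, $\hat h$ depends only on $\hat T$, $\Nc$, $\delta$ and $m$.

\begin{theorem}
\label{thm:main}
Suppose Assumptions \ref{a:exists}--\ref{a:net} hold with $\beta\le2m$. With probability at least $1-\zeta$, the estimator \eqref{eq:est} satisfies
\[
\|\hat h-h_0\|_2\lesssim R_\beta(\delta,\eps),\qquad
\|T(\hat h-h_0)\|_2\lesssim\delta+\eps R_\beta(\delta,\eps).
\]
\end{theorem}

\begin{remark}
Tuning therefore costs only a constant factor in both errors. This answers the question in Section 3.2 of \citet{grr} by means of a different tuning strategy. We make no claim about cross-validation itself. Their bound on the source error after tuning also requires a smoothness condition on the errors of the candidates (the $\alpha$-error condition), which is not needed here.
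\end{remark}

\subsection{Minimax Lower Bound}

The next result shows that every term of the rate is necessary.

\begin{theorem}
\label{thm:lower}
Fix $\beta,B>0$. There is $c=c(\beta,B)>0$ with the following property. Let $n\ge2$, $\eps\in[0,1]$ and $\delta\in(0,1]$ satisfy $n\delta^2\ge16\log n$. Then there are a class $\Hc$, a net $\Nc$, an operator $\hat T$, a function $\hat r$, and a finite family $\mathcal P$ of NPIV laws such that, under each $P\in\mathcal P$:
\begin{enumerate}
\item[(a)] Assumptions \ref{a:exists}--\ref{a:net} hold with $\zeta=1/n$, and $h^*_{\lambda,t}\in\Hc$ for all $\lambda>0$ and $t\ge1$;
\item[(b)] $\delta$ bounds the critical radius of $star(\Hc-\Hc)$, $\|\hat T-T\|\le\eps$, and $\|\hat r-r_0\|_2\le\delta$.
\end{enumerate}
Moreover, every estimator $\check h$ based on $n$ observations satisfies
\[
\max_{P\in\mathcal P}P\big\{\|\check h-h_0\|_2\ge cR_\beta(\delta,\eps)\big\}\ge\tfrac17 .
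\]
The same statement holds, possibly with other choices of $\Hc,\Nc,\hat T,\hat r,\mathcal P$, for the event $\|T(\check h-h_0)\|_2\ge c\{\delta+\eps R_\beta(\delta,\eps)\}$.
\end{theorem}

\begin{remark}
The estimator $\check h$ may use $\Hc$, $\hat T$, $\hat r$, $\beta$ and $\eps$. It may also use the marginal laws of $V_h$ and $V_q$, which are the same throughout $\mathcal P$. In the families that produce the two terms involving $\eps$, we even have $\hat r=r_0$. Thus an estimate of $r_0$ with accuracy $\delta$ cannot improve the rate, and neither can a correction of higher order. The theorem concerns the worst case over classes of a given complexity, with $\hat T$ treated as a black box. Faster rates remain possible for a particular class, or under further assumptions on $T$.
\end{remark}

\section{Linear Functionals of the Solution}
\label{sec:func}

Consider the parameters studied by \citet{ghassami22}. For known functions $s_1,\dots,s_4$ with values in $[-1,1]$, let
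\[
\Psi(h,q)=s_1(V)q(V_q)h(V_h)+s_2(V)q(V_q)+s_3(V)h(V_h)+s_4(V),\qquad\psi_0=\E[\Psi(h_0,q_0)],
\]
where $h_0$ and $q_0$ are the least-norm solutions of $\E[s_1h+s_2\mid V_q]=0$ and $\E[s_1q+s_3\mid V_h]=0$. The proximal counterfactual mean has this form \citep[Section 4.1]{grr}. Both equations are instances of \eqref{eq:cmr}. We compute $\hat h$ and $\hat q$ by \eqref{eq:est}, and let $\hat\psi$ be the mean of $\Psi(\hat h,\hat q)$ over a fresh sample of size $n$.

\begin{corollary}
\label{cor:func}
Fix $P_0$. Suppose that, with probability tending to one, the two equations satisfy the conditions of Theorem \ref{thm:main} with $\zeta=1/n$, exponents $\beta_h,\beta_q$, radii $\delta_h,\delta_q\to0$, and operator errors at most $\eps_h,\eps_q\to0$. Put $R_h=R_{\beta_h}(\delta_h,\eps_h)$ and $R_q=R_{\beta_q}(\delta_q,\eps_q)$. If
\[
\min\big\{R_q(\delta_h+\eps_hR_h),\ R_h(\delta_q+\eps_qR_q)\big\}=o(n^{-1/2}),
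\]
then $\sqrt n(\hat\psi-\psi_0)$ converges in law to a centered normal distribution with variance $\mathrm{var}\{\Psi(h_0,q_0)\}$.
\end{corollary}

\begin{example}
Let $\beta_h=\beta_q=3$, and let the two equations share the same $\delta\asymp\delta_n$ and $\eps$. Corollary \ref{cor:func} applies if $\delta=o(n^{-3/10})$ and $\eps=o(n^{-1/10})$. The corresponding condition based on \eqref{eq:grr} requires $\delta=o(n^{-5/14})$, $\eps=o(n^{-5/28})$ and $\eps\|\hat r-r_0\|_2=o(n^{-5/14})$, together with oracle tuning.
\end{example}

\section{Conclusion}
\label{sec:conc}

We have found the minimax source and projected errors of ill-posed regression with a black-box operator estimate, for all source exponents and all relative sizes of the two errors. One estimator attains both rates without knowing the source exponent or the accuracy of the operator. Our results are statistical: the estimator searches over a net, and we do not claim that it can be computed efficiently. Two questions remain. One is to attain these rates by a practical algorithm. The other is to find the optimal rate for $\beta>1$ when $\Hc$ contains $h_0$ but not its Tikhonov approximations.

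\appendix

\section{Proofs}
\label{app:proofs}

\subsection*{Proof of Proposition \ref{prop:net}}

Since $star(\Hc-\Hc)$ is star-shaped, $\mathfrak R(x)\le x\delta_n$ for $x\ge\delta_n$. Apply Lemma \ref{lem:norm} with $b=2$, $x=2\delta_n$, and $t$ a large absolute multiple of $\delta_n$. With probability at least $1-\zeta\ge1/2$, the auxiliary sample satisfies
\begin{equation}
\label{eq:equiv}
\|f\|_2\le2\|f\|_n+t,\qquad\|f\|_n\le2\|f\|_2+t\qquad(f\in\Hc-\Hc).
\end{equation}

Let $\eta\ge2t$. Suppose $h_1,\dots,h_M\in\Hc$ are $\eta$-separated in $L^2(P_0)$ and lie within $2\eta$ of some $h\in\Hc$. On the event \eqref{eq:equiv} they are $\eta/4$-separated in $\|\cdot\|_n$. On that event, apply Lemma \ref{lem:sudakov} to the vectors of sample values of $h_j-h$, and then take expectations. This gives
\[
\min\big\{\eta\sqrt{(\log M)/n},\ \eta^2\big\}\le C\,\mathfrak R(2\eta)\le C\eta\delta_n .
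\]
Hence there is an absolute multiple $\eta_0\ge2t$ of $\delta_n$ such that $\log M\le Cn\delta_n^2$ whenever $\eta\ge\eta_0$. For such $\eta$, the part of $\Hc$ in a ball of radius $2\eta$ centered in $\Hc$ is therefore covered by at most $\exp(Cn\delta_n^2)$ balls of radius $\eta$ centered in $\Hc$. The class has diameter at most $2$, and $\delta_n\ge n^{-1/2}$. Iterating over $\eta=\eta_0,2\eta_0,4\eta_0,\dots$ yields $\log N(\eta_0)\le Cn\delta_n^2\log n$.

Choose $K$ with $K\delta_n>4\eta_0+t$. On the event \eqref{eq:equiv}, distinct points of $\Nc$ are more than $2\eta_0$ apart in $L^2(P_0)$, so $|\Nc|\le N(\eta_0)\le N(\delta_n)$. By maximality and \eqref{eq:equiv}, every $h\in\Hc$ is within $2K\delta_n+t$ of $\Nc$. Both claims follow.\hfill$\Box$

\subsection*{Proof of Proposition \ref{prop:bias}}

We first define the event on which this proof and the next three take place. Let $\Phi$ consist of the functions
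\[
f,\quad\bar Tf,\quad(h-u)f,\quad(g_1h-g_0)\bar Tf,\quad\phi_1,\quad\phi_2,\quad\textstyle\sum_kc_ku_k,
\]
for $h\in\Nc$, $u,u_1,\dots,u_m\in\Uc$, $f\in\Fc$, and $\tau$ as in the statement. All are bounded by $C$. Assumption \ref{a:net} gives $\delta^2\ge1/n$, so $|\Lambda|\le n$ and $|\Phi|\le(n|\Nc|)^C$. By Bernstein's inequality, a bounded function $\phi$ satisfies
\[
|(\E_n-\E)\phi|\le\|\phi\|_2\sqrt{2x/n}+2\|\phi\|_\infty x/n
\]
with probability at least $1-2e^{-x}$. Apply this to $\phi$ and $\phi^2$ for every $\phi\in\Phi$, with $x=Cn\delta^2$, and use $\|\phi^2\|_2\le C\|\phi\|_2$. We obtain an event $\Omega$ of probability at least $1-\zeta$ on which, for all $\phi\in\Phi$,
\begin{equation}
\label{eq:conc}
|(\E_n-\E)\phi|\le C\delta(\|\phi\|_2+\delta),\qquad
\|\phi\|_n\le2\|\phi\|_2+C\delta,\qquad
\|\phi\|_2\le2\|\phi\|_n+C\delta .
\end{equation}
In particular, $|(\E_n-\E)\phi|\le C\delta(\|\phi\|_n+\delta)$. We take $K_2$ to be at least this last constant.

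Conditioning on $V_q$ gives $\E[\phi_1+\phi_2]=\langle Tu,\bar Tf\rangle+\langle\bar Tu,Tf-\bar Tf\rangle$, which is the stated identity. By \eqref{eq:Tbar}, the bias is at most $\eps^2\|u\|_2\|f\|_2$ in absolute value.

Next, $\|g_1f-\bar Tf\|_2\le3\|f\|_2$, so $\|\phi_1\|_2\le2\|\bar Tf\|_2+3\tau\|f\|_2$. On $\Omega$ it follows that
\[
|(\E_n-\E)\phi_1|\le C\delta(\|\bar Tf\|_2+\tau\|f\|_2+\delta).
\]

For the second part, let $y=\|\bar Tu-[\bar Tu]_\tau\|_2$. The map $x\mapsto x-[x]_\tau$ is $1$-Lipschitz, so $y\le\omega_\tau(u)+\eps\|u\|_2$. Also $|\E\phi_2|\le y\eps\|f\|_2$ and $\|\phi_2\|_2\le12y$. If real numbers satisfy $|x-x_0|\le t$, then $x-[x]_t$ lies between $0$ and $x_0$ and within $2t$ of $x_0$. On $\Omega$, the thresholded mean of $\phi_2$ therefore differs from $\E\phi_2$ by at most
\[
\min\big\{y\eps\|f\|_2,\ C\delta(y+\delta)\big\}
\le C\big(\omega_\tau(u)\min\{\eps\|f\|_2,\delta\}+\eps^2\|u\|_2\|f\|_2+\delta^2\big).
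\]
Adding the three bounds completes the proof.\hfill$\Box$

\subsection*{Proof of Theorem \ref{thm:proj}}

Work on $\Omega$. Fix $\bar h_0\in\Nc$ with $\|\bar h_0-h_0\|_2\le\delta$. For $h\in\Nc$ and $f\in\Fc$, the function $(g_1h-g_0)\bar Tf$ has mean $\langle T(h-h_0),\bar Tf\rangle$ and norm at most $2\|\bar Tf\|_2$. For $h=\bar h_0$ the mean is at most $\delta\|\bar Tf\|_2$ in absolute value. By \eqref{eq:conc}, $\bar h_0\in\Cc$ once $K_1$ is large enough.

Let $h\in\Cc$ and $e=h-\bar h_0\in\Fc$. The test with $f=e$, together with \eqref{eq:conc} and $\|T(\bar h_0-h_0)\|_2\le\delta$, gives $|\langle Te,\bar Te\rangle|\le C\delta(\|\bar Te\|_2+\delta)$. By \eqref{eq:Tbar},
\[
\|\bar Te\|_2^2\le C\delta(\|\bar Te\|_2+\delta)+\eps\|e\|_2\|\bar Te\|_2 .
\]
Solving this inequality and using \eqref{eq:Tbar} again yields
\begin{equation}
\label{eq:Te}
\|Te\|_2\le C(\delta+\eps\|e\|_2),
\end{equation}
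which implies \eqref{eq:proj}.

Now let $e=\tilde h-\bar h_0$ and $p=\min\{\beta,1\}$. From $\|\tilde h\|_n\le\|\bar h_0\|_n$ we get $\|e\|_n^2\le-2\E_n[\bar h_0e]$. By \eqref{eq:conc},
\[
\|e\|_2^2\le C\big(|\langle h_0,e\rangle|+\delta\|e\|_2+\delta^2\big).
\]
H\"older's inequality for the spectral measure of $A$ gives
\[
|\langle h_0,e\rangle|\le B\|A^{p/2}e\|_2\le B\|Te\|_2^p\|e\|_2^{1-p}.
\]
With \eqref{eq:Te}, we find $\|e\|_2^2\lesssim\delta^p\|e\|_2^{1-p}+(\eps^p+\delta)\|e\|_2+\delta^2$. Hence $\|e\|_2\lesssim\delta^{p/(p+1)}+\eps^p$.\hfill$\Box$

\subsection*{Proof of Theorem \ref{thm:oracle}}

Work on $\Omega$, with $\bar h_0$ as in the previous proof. The constant $L\ge1$ is chosen in Step 2, and none of the constants $C$ below depends on it. Given $L$, we take $C_0\ge L$. Then $L\eps^2\le C_0R_\beta(\delta,\eps)\le\rho\le1$, so $\lambda_\rho$ exists and $\lambda_\rho\le2\max\{\delta^2/\rho^2,L\eps^2\}$. For $C_0$ large enough, $\rho\ge C_0R_\beta(\delta,\eps)$ implies
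\begin{equation}
\label{eq:adm1}
B\eps^\gamma\le\rho,\qquad B\lambda_\rho^{\beta/2}\le\rho,
\end{equation}
and, when $\beta>1$,
\begin{equation}
\label{eq:adm2}
B(\delta/\rho)^{\frac{\beta-1}{2}}\min\{\eps,\delta/\rho\}\le\rho .
\end{equation}
Indeed, \eqref{eq:adm1} follows from the first two terms of \eqref{eq:rate}. Inequality \eqref{eq:adm2} holds if $\rho$ exceeds a large multiple of either $\delta^{\frac{\beta-1}{\beta+1}}\eps^{\frac2{\beta+1}}$ or $\delta^{\frac{\beta+1}{\beta+3}}$, and the smaller of these two numbers is the third term of \eqref{eq:rate}.

For $\lambda\in\Lambda_\rho$ we will repeatedly use
\begin{equation}
\label{eq:basic}
\delta\le\rho,\qquad\delta^2\le\lambda\rho^2,\qquad\delta\tau=\lambda\rho .
\end{equation}
Put $\Tol(f)=\lambda\rho(\|f\|_2+\rho)+\delta\|\bar Tf\|_2$. By \eqref{eq:conc} and \eqref{eq:basic}, $\Tol(f)$ and the expression in braces in \eqref{eq:test1} are within a factor $C$ of each other.

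\medskip\noindent\emph{Step 1: $\bar h_0\in\Cc_{\rho,\lambda}$ for every $\lambda\in\Lambda_\rho$ with $\lambda\le\lambda_\rho$.}
Since $\lambda$ may be smaller than $\eps^2$, we use rescaled residuals from a possibly larger level. Let $\mu$ be the smallest element of $\Lambda$ with $\mu\ge\max\{\lambda,\eps^2\}$, and let $a=\lambda/\mu$. Then $a\in\Lambda$ and $\mu\le\lambda_\rho$. Moreover, either $a=1$ or $\mu<2\eps^2$. By Assumption \ref{a:path}, there is $\bar h_k\in\Nc$ within $\delta$ of $h^*_{k\mu,1}$. Define
\[
v_k=a\,u^*_{k\mu},\qquad\bar v_k=a(\bar h_0-\bar h_k)\in\Uc,\qquad\text{so that}\quad\|\bar v_k-v_k\|_2\le2a\delta .
\]
We verify \eqref{eq:test1} and \eqref{eq:test2} for $h=\bar h_0$ and $u_k=\bar v_k$.

We claim first that
\begin{equation}
\label{eq:errtol}
\Err_\tau(\bar v_k,f)\le C\,\Tol(f)\qquad(f\in\Fc).
\end{equation}
For the first term of $\Err_\tau$, Lemma \ref{lem:reg}(a), $\eps^2\le\mu$ and \eqref{eq:adm1} give
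\[
\eps^2\|\bar v_k\|_2\le C\lambda\frac{\eps^2}{\mu}\big(B\mu^{\gamma/2}+\delta\big)\le C\lambda(B\eps^\gamma+\delta)\le C\lambda\rho .
\]
The second term is at most $\Tol(f)$ by \eqref{eq:basic}. In the third term, $\omega_\tau(\bar v_k)\le\omega_\tau(v_k)+2\delta$, and the summand $2\delta$ contributes at most $2\delta^2\le2\lambda\rho^2$. If $\beta\le1$, Lemma \ref{lem:reg}(a) gives
\[
\eps\,\omega_\tau(v_k)\le\eps\|Tv_k\|_2\le CB\lambda\eps\mu^{\frac{\beta-1}2}\le CB\lambda\eps^\beta\le C\lambda\rho .
\]
If $\beta>1$, Lemma \ref{lem:reg}(c) gives
\[
\omega_\tau(v_k)=a\,\omega_{\tau/a}(u^*_{k\mu})\le CB\lambda(\lambda/\tau)^{\frac{\beta-1}2}=CB\lambda(\delta/\rho)^{\frac{\beta-1}2}.
\]
In this case we use $\min\{\eps\|f\|_2,\delta\}\le\min\{\eps,\delta/\rho\}(\|f\|_2+\rho)$ and \eqref{eq:adm2}. In both cases the third term is at most $C\lambda\rho(\|f\|_2+\rho)$, which proves \eqref{eq:errtol}.

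By \eqref{eq:normal}, $\langle Tv_k,Tf\rangle=k\lambda\langle h_0-u^*_{k\mu},f\rangle$. Therefore
\begin{align*}
\langle T\bar v_k,Tf\rangle-k\lambda\langle\bar h_0-\bar v_k,f\rangle
&=\langle T(\bar v_k-v_k),Tf\rangle\\
&\quad+k\lambda\big\langle(h_0-\bar h_0)+(\bar v_k-v_k)-(1-a)u^*_{k\mu},\,f\big\rangle .
\end{align*}
The first term on the right is at most $2a\delta(\|\bar Tf\|_2+\eps\|f\|_2)$ in absolute value, and
\[
a\delta\eps=\lambda\,\frac{\delta}{\sqrt\mu}\,\frac{\eps}{\sqrt\mu}\le\lambda\rho .
\]
The second term is at most $C\lambda\rho\|f\|_2$ in absolute value, because $a<1$ forces $\mu<2\eps^2$ and hence $\|u^*_{k\mu}\|_2\le CB\eps^\gamma\le C\rho$. Replacing $\langle\bar h_0-\bar v_k,f\rangle$ by its sample version changes the left side by at most $C\lambda\delta(\|f\|_2+\delta)$. Together with Proposition \ref{prop:bias} and \eqref{eq:errtol}, these bounds show that the left side of \eqref{eq:test1} is at most $C\,\Tol(f)$.

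Lemma \ref{lem:reg}(b), $\mu\le\lambda_\rho$, \eqref{eq:adm1} and \eqref{eq:conc} give $\|\sum_kc_k\bar v_k\|_n\le C(B\mu^{\beta/2}+\delta)\le C\rho$. Thus both conditions hold once $K_3$ is large enough. This proves $(i)$.

\medskip\noindent\emph{Step 2: every element of $\Cc_{\rho,\lambda_\rho}$ is close to $h_0$.}
Let $\lambda=\lambda_\rho$, so that $\eps^2\le\lambda/L$. Take $h\in\Cc_{\rho,\lambda}$ with associated functions $u_1,\dots,u_m$, and put
\[
e=h-\bar h_0,\qquad d_k=u_k-\bar v_k,\qquad f_k=e-d_k\in\Fc .
\]
Write \eqref{eq:test1} with $f=f_k$ for $(h,u_k)$ and for $(\bar h_0,\bar v_k)$, and subtract. By Proposition \ref{prop:bias},
\[
k\lambda\|f_k\|_n^2\le\langle Td_k,Tf_k\rangle+C\big\{\Tol(f_k)+\Err_\tau(u_k,f_k)+\Err_\tau(\bar v_k,f_k)\big\}.
\]
Here $\langle Td_k,Tf_k\rangle=\langle Te,Tf_k\rangle-\|Tf_k\|_2^2$. Since $\omega_\tau(u_k)\le\omega_\tau(\bar v_k)+\|Td_k\|_2$, we also have
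\[
\Err_\tau(u_k,f_k)\le\Err_\tau(\bar v_k,f_k)+\eps^2\|d_k\|_2\|f_k\|_2+\delta\|Td_k\|_2 .
\]
Using \eqref{eq:errtol}, \eqref{eq:conc}, \eqref{eq:Tbar} and $d_k=e-f_k$, we arrive at
\begin{align*}
\lambda\|f_k\|_2^2+\|Tf_k\|_2^2\le C\Big\{&\|Te\|_2\|Tf_k\|_2+\lambda\rho(\|f_k\|_2+\rho)\\
&+\delta\big(\|Tf_k\|_2+\|Te\|_2+\eps\|f_k\|_2\big)+\eps^2\big(\|e\|_2+\|f_k\|_2\big)\|f_k\|_2\Big\}.
\end{align*}
The AM--GM inequality lets us absorb the factors $\|Tf_k\|_2$ and the term $\lambda\rho\|f_k\|_2$ into the left side. Then \eqref{eq:Te} and \eqref{eq:basic} give
\begin{align*}
\lambda\|f_k\|_2^2&\le C\big\{\|Te\|_2^2+\delta^2+\lambda\rho^2+\eps^2(\|e\|_2^2+\|f_k\|_2^2)\big\}\\
&\le C\lambda\big\{\rho^2+L^{-1}(\|e\|_2^2+\|f_k\|_2^2)\big\}.
\end{align*}
For large $L$ it follows that $\|f_k\|_2\le C(\rho+L^{-1/2}\|e\|_2)$ for each $k$. Because $\sum_kc_k=1$,
\[
e=\sum_kc_kf_k+\sum_kc_ku_k-\sum_kc_k\bar v_k .
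\]
The last two sums have norm at most $C\rho$ by \eqref{eq:test2} and \eqref{eq:conc}. Hence $\|e\|_2\le C(\rho+L^{-1/2}\|e\|_2)$. Choosing $L=L(m)$ large enough gives $\|e\|_2\le C\rho$, and so $\|h-h_0\|_2\le C\rho$. The bound on the projected error follows from \eqref{eq:proj}. Finally, since $C_0R_\beta(\delta,\eps)\ge\delta$, the smallest $\rho$ covered by the theorem is at most $2C_0R_\beta(\delta,\eps)$.\hfill$\Box$

\subsection*{Proof of Theorem \ref{thm:main}}

Work on $\Omega$ and write $R=R_\beta(\delta,\eps)$. Since $\hat h\in\Cc$, it suffices by \eqref{eq:proj} to bound the source error. If $C_0R>1$, then $\|\hat h-h_0\|_2\le2\le2C_0R$. Otherwise, let $\rho_*\le2C_0R$ be the smallest element of $\Sc$ that is at least $C_0R$.

For $\rho\ge\rho_*$, Theorem \ref{thm:oracle}$(i)$ shows that the chain defining $\hat h_\rho$ is still nonempty when it reaches $\lambda_\rho$. Thus $\hat h_\rho\in\Cc_{\rho,\lambda_\rho}$, and $\|\hat h_\rho-h_0\|_2\le C\rho$ by part $(ii)$. By \eqref{eq:conc}, $\|\hat h_{\rho_*}-\hat h_\rho\|_n\le C\rho$ for all $\rho\ge\rho_*$. This constant depends only on $m$, and we take $K_4$ at least as large. Then $\hat\rho\le\rho_*$, so $\|\hat h-\hat h_{\rho_*}\|_n\le K_4\rho_*$. Another use of \eqref{eq:conc} gives $\|\hat h-h_0\|_2\le C\rho_*\lesssim R$.\hfill$\Box$

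\subsection*{Proof of Theorem \ref{thm:lower}}

We describe one construction and then choose its parameters in three ways, one for each term of \eqref{eq:rate}. For vectors, $|\cdot|$ is the Euclidean norm.

\medskip\noindent\emph{Step 1: the laws.}
The parameters are an integer $k\le3$, a probability mass function $(\pi_{ij})$ on $\{0,\dots,k\}^2$ that is positive for $i,j\ge1$, invertible $k\times k$ matrices $M_+,M_-$, and vectors $v_+,v_-\in\mathbb R^k$. Let $p_i=\sum_j\pi_{ij}$ and $q_j=\sum_i\pi_{ij}$. If $k\ge2$, we call the index $j=k$ and the corresponding row of $M_\pm$ \emph{hidden}, and we require $(M_\pm v_\pm)_k=0$. All other indices are \emph{visible}. For $i,j\ge1$ put
\[
\alpha^\pm_{ij}=(M_\pm)_{ji}\frac{\sqrt{p_iq_j}}{\pi_{ij}},\qquad
\tilde\alpha^\pm_j=\frac{(M_\pm v_\pm)_j}{\sqrt{q_j}},
\]
and set these coefficients to zero when one of their indices is zero. In each of our three choices they are at most $1/4$ in absolute value.

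Let $d=\lfloor n\delta^2/4\rfloor\ge n\delta^2/8$. For $\theta\in\{+,-\}^d$ and $\xi\in\{-1,1\}^{4n^2}$, define $P_{\theta,\xi}$ as follows. Independently draw $X$ uniformly from $\{1,\dots,d\}$, $U$ uniformly from $\{1,\dots,4n^2\}$, and $(I,J)$ from $\pi$. Let $\chi=\xi_U$ if $J$ is hidden, and $\chi=1$ otherwise. Given these variables, draw $(S,S',Y)\in\{-1,1\}^3$ with mass function
\[
(s,s',y)\mapsto\tfrac18\big\{1+\chi s'\big(\alpha^{\theta_X}_{IJ}s+\tilde\alpha^{\theta_X}_Jy\big)\big\}.
\]
Set $V_h=(X,I,S)$, $V_q=(X,J,U,S')$, $g_1=1$ and $g_0=Y$. Let $\mathcal P$ be the family of all $P_{\theta,\xi}$. Each of $S$ and $S'$ is uniform given $(X,U,I,J)$, so the marginal laws of $V_h$ and $V_q$ do not depend on $(\theta,\xi)$.

For $x\le d$ and $1\le i,j\le k$, the functions
\[
\varphi_{xi}=\sqrt{d/p_i}\,\mathbf 1\{X=x,I=i\}S,\qquad
\varphi'_{xj}=\sqrt{d/q_j}\,\mathbf 1\{X=x,J=j\}\chi S'
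\]
form two orthonormal systems. Taking conditional expectations gives
\[
T\varphi_{xi}=\sum_j(M_{\theta_x})_{ji}\varphi'_{xj},\qquad
T^*\varphi'_{xj}=\sum_i(M_{\theta_x})_{ji}\varphi_{xi},\qquad
r_0=\frac1{\sqrt d}\sum_{x,j}(M_{\theta_x}v_{\theta_x})_j\varphi'_{xj}.
\]
Thus $A$ leaves the span of $\varphi_{x1},\dots,\varphi_{xk}$ invariant and acts there as $M_{\theta_x}^\top M_{\theta_x}$. The function
\[
h_0=\frac1{\sqrt d}\sum_{x,i}(v_{\theta_x})_i\varphi_{xi}
\]
solves $Th=r_0$ and lies in the range of $A$, so it is the least-norm solution. Its nonzero values have absolute value $|(v_\pm)_i|/\sqrt{p_i}$. Assumption \ref{a:source} holds provided that
\begin{equation}
\label{eq:L1}
|(M_\pm^\top M_\pm)^{-\beta/2}v_\pm|\le B .
\end{equation}

Let $\bar M$ be $M_+$ with its hidden row, if any, replaced by zero. Let $\hat T$ be the conditional expectation operator obtained by using $\bar M$ in place of both $M_+$ and $M_-$. Let $\hat r$ be the function $r_0$ for $\theta=(+,\dots,+)$. Neither depends on $(\theta,\xi)$. The operators $T$ and $\hat T$ agree on functions of $(X,I)$, and both annihilate the functions $\mathbf 1\{X=x,I=0\}S$. These functions span the orthogonal complement of the $\varphi_{xi}$. Hence $\|\hat T-T\|\le\eps$ and $\|\hat r-r_0\|_2\le\delta$ provided that
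\begin{equation}
\label{eq:L2}
\|M_\pm-\bar M\|\le\eps,\qquad|M_+v_+-M_-v_-|\le\delta .
\end{equation}

Let $\Hc$ consist of all functions $S\,G(\theta_X,I)$ with $\theta\in\{+,-\}^d$ and $G:\{+,-\}\times\{0,\dots,k\}\to[-1,1]$. The functions $h_0$ and $h^*_{\lambda,t}$ belong to $\Hc$ whenever they are bounded by one. The class lies in a linear space of dimension at most $4d$, so $\mathfrak R(\delta)\le\delta\sqrt{4d/n}\le\delta^2$. Restricting the values of $G$ to multiples of $\delta$ gives a $\delta$-net $\Nc$ with $|\Nc|\le2^d(3/\delta)^8$. The condition $n\delta^2\ge16\log n$ implies $3/\delta\le n$, and so
\[
\log(n^2|\Nc|)\le n\delta^2/4+10\log n\le n\delta^2 .
\]

\medskip\noindent\emph{Step 2: reduction to testing.}
Suppose that
\begin{equation}
\label{eq:L3}
\mathcal I:=\sum_{j\text{ visible}}\ \sum_i\pi_{ij}\big\{(\alpha^+_{ij}-\alpha^-_{ij})^2+(\tilde\alpha^+_j-\tilde\alpha^-_j)^2\big\}\le\frac{\delta^2}{128}.
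\end{equation}
Give $(\theta,\xi)$ the uniform prior, and let $\bar P_\theta=\E_\xi P_{\theta,\xi}$. Under $\bar P_\theta$, the three signs are independent and uniform when $J$ is hidden. The measures $\E_\xi P_{\theta,\xi}^{\otimes n}$ and $\bar P_\theta^{\otimes n}$ agree on samples in which the $n$ values of $U$ are distinct. Their total variation distance is thus at most $\binom n2/(4n^2)\le1/8$.

Let $\theta$ and $\theta'$ differ in one coordinate. All conditional masses are at least $1/16$, so the chi-squared divergence between $\bar P_\theta$ and $\bar P_{\theta'}$ is at most $2\mathcal I/d$. The Kullback--Leibler divergence between their $n$-fold products is then at most $2n\mathcal I/d\le1/8$. By Pinsker's inequality and the triangle inequality, $\E_\xi P_{\theta,\xi}^{\otimes n}$ and $\E_\xi P_{\theta',\xi}^{\otimes n}$ are within $1/4+2/8=1/2$ in total variation.

We now argue as in Assouad's lemma. Under the prior, any estimate of a coordinate $\theta_x$ is wrong with probability at least $1/4$. The number of wrong coordinates has mean at least $d/4$ and never exceeds $d$. It is therefore at least $d/8$ with probability at least $1/7$.

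Given $\check h$, put $\check v_x=(\sqrt d\langle\check h,\varphi_{xi}\rangle)_{i=1}^k$, and estimate $\theta_x$ according to which of $v_+,v_-$ is nearer to $\check v_x$. Each error forces $|\check v_x-v_{\theta_x}|\ge|v_+-v_-|/2$. By Bessel's inequality,
\[
\|\check h-h_0\|_2^2\ge\frac1d\sum_x|\check v_x-v_{\theta_x}|^2,\qquad
\|T(\check h-h_0)\|_2^2\ge\frac1d\sum_x|M_{\theta_x}(\check v_x-v_{\theta_x})|^2 .
\]
Let $\sigma_{\min}$ be the least of the singular values of $M_+$ and $M_-$. We conclude that under some $P\in\mathcal P$, with probability at least $1/7$,
\begin{equation}
\label{eq:sep}
\|\check h-h_0\|_2\ge\tfrac16|v_+-v_-|,\qquad
\|T(\check h-h_0)\|_2\ge\tfrac16\sigma_{\min}|v_+-v_-| .
\end{equation}

In the remaining steps, $c_*=1/100$ and $b=c_*\min\{B,1\}$.

\medskip\noindent\emph{Step 3: the sampling term.}
Take $k=1$, $\pi_{11}=1$, $M_\pm=\sigma:=c_*\delta^{1/(\beta+1)}$, and $v_\pm=\pm b\sigma^\beta$. Then $\alpha_{11}^\pm=\sigma$ and $|\tilde\alpha_1^\pm|=b\sigma^{\beta+1}\le c_*^2\delta$. Conditions \eqref{eq:L1}--\eqref{eq:L3} hold, with $\hat T=T$. The function $h_0$ is an eigenfunction of $A$ bounded by one, so its Tikhonov iterates are also bounded by one. In \eqref{eq:sep}, the two bounds have orders $\delta^{\beta/(\beta+1)}$ and $\delta$. This proves the theorem for $\eps=0$, and from now on $\eps>0$.

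\medskip\noindent\emph{Step 4: the operator term.}
Take $k=3$ and $\pi_{ij}=1/9$ for $i,j\ge1$. Let $\sigma=c_*\eps$ if $\beta\le2$, and $\sigma=c_*$ if $\beta>2$. Define $\eta$ and $\kappa>0$ by
\[
\eta=\frac{c_*^2\eps^2}{5\sigma^2}\le\frac15,\qquad
\frac1{\kappa^2}=\frac1\eta-\frac1{1-\eta}-\frac1{2-\eta}\ge\frac1{2\eta},
\]
and put
\[
M_\pm=\sigma\begin{pmatrix}1&0&0\\0&\sqrt2&0\\\kappa&-\kappa&\pm\kappa\end{pmatrix},\qquad
v_\pm=b\sigma^\beta\begin{pmatrix}2-2\eta\\2-\eta\\\pm\eta\end{pmatrix}.
\]
The coefficients $\alpha^\pm_{ij}=3(M_\pm)_{ji}$ and $\tilde\alpha_j^\pm=\sqrt3(M_\pm v_\pm)_j$ are at most $1/4$ in absolute value. The hidden row is orthogonal to $v_\pm$. Neither the visible rows nor $M_\pm v_\pm$ depend on the sign, so $\mathcal I=0$ and $\hat r=r_0$. Also $\|M_\pm-\bar M\|=\sqrt3\sigma\kappa\le\sigma\sqrt{6\eta}\le\eps$.

To check \eqref{eq:L1}, let $\Gamma=\mathrm{diag}(1,2,0)$, $z_\pm=(1,-1,\pm1)^\top$, and
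\[
y_\pm=(\Gamma-\eta)^{-1}z_\pm=\Big(\frac1{1-\eta},\,-\frac1{2-\eta},\,\mp\frac1\eta\Big)^\top .
\]
Then $M_\pm^\top M_\pm=\sigma^2(\Gamma+\kappa^2z_\pm z_\pm^\top)$ and $\kappa^2z_\pm^\top y_\pm=-1$. It follows that $y_\pm$ is an eigenvector with eigenvalue $\sigma^2\eta$. The other two eigenvalues are at least $\sigma^2$, because $M_\pm^\top M_\pm\succeq\sigma^2\Gamma$. Since $v_\pm^\top y_\pm=b\sigma^\beta(2-1-1)=0$, the left side of \eqref{eq:L1} is at most $\sigma^{-\beta}|v_\pm|\le3b\le B$.

Passing from $h_0$ to a Tikhonov iterate does not increase the Euclidean norm of the coefficient vector in any block. All these functions are therefore bounded by $\sqrt3|v_\pm|\le1$. Finally, $|v_+-v_-|=2b\sigma^\beta\eta$ and $\sigma_{\min}=c_*\eps/\sqrt5$. The two bounds in \eqref{eq:sep} have orders $\eps^\gamma$ and $\eps^{\gamma+1}$.

\medskip\noindent\emph{Step 5: the interaction term.}
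Let $\beta>1$, and now put
\[
\kappa=\min\big\{\eps,\delta^{\frac2{\beta+3}}\big\},\qquad
\sigma=(\delta/\kappa)^{\frac1{\beta+1}},\qquad\eta=\kappa/\sigma .
\]
The third term of \eqref{eq:rate} equals $\kappa\sigma^{\beta-1}=\delta/\sigma^2$. If $\sigma\ge1/4$, it is at most $16\delta$ and Step 3 covers it. If $\sigma\le\eps$, it is at most $\eps^\beta$ and Step 4 covers it. So assume $\eps<\sigma<1/4$. From $\kappa^{\beta+3}\le\delta^2$ we get $\kappa\le\sigma^2$, that is, $\eta\le\sigma$.

Take $k=2$. Let $\pi_{ij}=\sigma^{2\beta+2}/2$ for $i,j\in\{1,2\}$, let $\pi_{10}=\sigma^{2\beta}-\sigma^{2\beta+2}$, and put the remaining mass at $(0,0)$. Then $p_1=\sigma^{2\beta}$ and $p_2=q_1=q_2=\sigma^{2\beta+2}$. Set
\[
M_\pm=c_*\begin{pmatrix}\sigma&\pm\sigma\eta\\\mp\eps\eta&\eps\end{pmatrix},\qquad
v_\pm=b(c_*\sigma)^\beta\begin{pmatrix}1\\\pm\eta\end{pmatrix}.
\]
The hidden row is orthogonal to $v_\pm$. The nonzero coefficients are
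\begin{gather*}
\alpha^\pm_{11}=2c_*,\qquad\alpha^\pm_{21}=\pm2c_*\kappa,\qquad
\alpha^\pm_{12}=\mp2c_*\eps\eta/\sigma,\qquad\alpha^\pm_{22}=2c_*\eps,\\
\tilde\alpha^\pm_1=bc_*^{\beta+1}(1+\eta^2),
\end{gather*}
and all are at most $1/4$ in absolute value. We have $M_+v_+=M_-v_-$ and $\|M_\pm-\bar M\|\le2c_*\kappa+\sqrt2c_*\eps\le\eps$, which gives \eqref{eq:L2} with $\hat r=r_0$. Only $(i,j)=(2,1)$ contributes to $\mathcal I$, and
\[
\mathcal I=\tfrac12\sigma^{2\beta+2}(4c_*\kappa)^2=8c_*^2\delta^2\le\delta^2/128 .
\]

The rows of $M_\pm$ are orthogonal. Hence $v_\pm$ is an eigenvector of $M_\pm^\top M_\pm$ with eigenvalue $c_*^2\sigma^2(1+\eta^2)$, which gives \eqref{eq:L1}, and $\sigma_{\min}\ge c_*\eps$. The function $h_0$ is an eigenfunction of $A$ bounded by $b\max\{1,\eta/\sigma\}\le1$, so its iterates are bounded by one as well. Finally, $|v_+-v_-|=2bc_*^\beta\kappa\sigma^{\beta-1}$. The two bounds in \eqref{eq:sep} are thus at least constant multiples of the third term of \eqref{eq:rate} and of $\eps$ times that term.

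\medskip\noindent\emph{Step 6: combining the three families.}
For the source error, use the family that corresponds to the largest term of \eqref{eq:rate}. For the projected error, Young's inequality gives $\eps\delta^{\beta/(\beta+1)}\le\delta+\eps^{\beta+1}\le\delta+\eps^{\gamma+1}$. So $\delta+\eps R_\beta(\delta,\eps)$ is at most a constant times the largest of the three projected bounds, and we use the corresponding family.\hfill$\Box$

\subsection*{Proof of Corollary \ref{cor:func}}

Condition on $\hat h$ and $\hat q$, and let $F=\Psi(\hat h,\hat q)-\Psi(h_0,q_0)$. The two moment restrictions give $\E[F]=\E[s_1(\hat q-q_0)(\hat h-h_0)]$. Conditioning on $V_q$ or on $V_h$ and applying the Cauchy--Schwarz inequality bounds $|\E[F]|$ by the source error of either estimator times the projected error of the other. The function $R_\beta$ is nondecreasing in $\eps$, so Theorem \ref{thm:main} gives $\E[F]=o_p(n^{-1/2})$. By boundedness, $\|F\|_2\le2\|\hat h-h_0\|_2+2\|\hat q-q_0\|_2=o_p(1)$. Chebyshev's inequality then gives $(\E_n-\E)F=o_p(n^{-1/2})$ on the fresh sample. Therefore $\hat\psi-\psi_0=(\E_n-\E)\Psi(h_0,q_0)+o_p(n^{-1/2})$, and the central limit theorem applies.\hfill$\Box$

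\section{Auxiliary Lemmas}

Parts (a) and (b) of the first lemma are standard in regularization theory; see \citet{hamarik} for extrapolation. Part (c) turns boundedness of the Tikhonov path into a tail bound.

\begin{lemma}[Tikhonov residuals]
\label{lem:reg}
Suppose Assumptions \ref{a:exists}--\ref{a:path} hold with $\beta\le2m$, and let $\mu,\tau>0$.
\begin{enumerate}
\item[(a)] $\|u^*_\mu\|_2\le B\mu^{\gamma/2}$. If $\beta\le1$, then also $\|Tu^*_\mu\|_2\le B\mu^{(\beta+1)/2}$.
\item[(b)] $\|\sum_{k=1}^mc_ku^*_{k\mu}\|_2\le CB\mu^{\beta/2}$.
\item[(c)] If $\beta>1$, then $\omega_\tau(u^*_\mu)\le CB\mu(\mu/\tau)^{(\beta-1)/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The spectrum of $A$ lies in $[0,1]$, and $\|Tf\|_2=\|A^{1/2}f\|_2$. Part (a) follows from the spectral theorem and the bound $x^p\mu/(x+\mu)\le\mu^{\min\{p,1\}}$ on $[0,1]$.

For $\nu>0$, partial fractions and the identity $\prod_{l\ne k}l/(l-k)=c_k$ give
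\[
Q_\nu(x):=\prod_{k=1}^m\frac{k\nu}{x+k\nu}=\sum_{k=1}^mc_k\frac{k\nu}{x+k\nu}.
\]
Since $Q_\nu(x)\le\{m\nu/(x+m\nu)\}^m$ for $x\ge0$, we have
\begin{equation}
\label{eq:qual}
x^pQ_\nu(x)\le(m\nu)^p\qquad(x\ge0,\ 0\le p\le m).
\end{equation}
Part (b) follows because $\sum_kc_ku^*_{k\mu}=Q_\mu(A)A^{\beta/2}w_0$.

For part (c), Assumptions \ref{a:bdd} and \ref{a:path} give $|Tu^*_\nu|\le2$ for every $\nu>0$. The claim is thus trivial for $\tau\ge2$. For $\tau<2$, put $\nu=2^{m+2}\mu/\tau\ge2\mu$. Multiply the identity
\[
\frac{k\nu}{x+k\nu}\cdot\frac{\mu}{x+\mu}
=\frac{k\nu}{k\nu-\mu}\cdot\frac{\mu}{x+\mu}-\frac{\mu}{k\nu-\mu}\cdot\frac{k\nu}{x+k\nu}
\]
by $c_k$, sum over $k$, and apply the resulting function of $A$ to $h_0$. This yields
\[
Q_\nu(-\mu)\,Tu^*_\mu=TQ_\nu(A)u^*_\mu+\sum_{k=1}^m\frac{c_k\mu}{k\nu-\mu}\,Tu^*_{k\nu}.
\]
The last sum is bounded in absolute value by $2^m(2\mu/\nu)\cdot2=\tau$, and $Q_\nu(-\mu)\ge1$ by the product formula. So the distance from $Tu^*_\mu$ to the functions bounded by $\tau$ is at most
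\[
\|TQ_\nu(A)u^*_\mu\|_2\le B\sup_{x>0}x^{\frac{\beta+1}2}\frac{\mu}{x+\mu}Q_\nu(x)\le B\mu(m\nu)^{\frac{\beta-1}2},
\]
where the last step uses \eqref{eq:qual}. Substituting the value of $\nu$ proves (c).
\end{proof}

The next two results are used only in the proof of Proposition \ref{prop:net}.

\begin{lemma}[{\citealp[Theorem 14.1]{wainwright}}]
\label{lem:norm}
Let $\mathcal G$ be a star-shaped class of functions bounded by $b$, whose localized Rademacher complexity at a radius $x>0$ is at most $x^2/b$. There are absolute constants $a_1,a_2>0$ such that for every $t\ge x$, with probability at least $1-a_1\exp(-a_2nt^2/b^2)$,
\[
\big|\|f\|_n^2-\|f\|_2^2\big|\le\tfrac12\|f\|_2^2+\tfrac12t^2\qquad\text{for all }f\in\mathcal G .
\]
\end{lemma}

\begin{lemma}[{Sudakov minoration for random signs; \citealp[Chapter 5]{talagrand}}]
\label{lem:sudakov}
Let $x_1,\dots,x_M\in\mathbb R^n$ have entries bounded by $b$ in absolute value and pairwise Euclidean distances at least $a$. For independent uniform signs $\xi_i$ and an absolute constant $c>0$,
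\[
\E\max_{j\le M}\sum_{i=1}^n\xi_ix_{ji}\ge c\min\big\{a\sqrt{\log M},\ a^2/b\big\}.
\]
\end{lemma}

\end{document}
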